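# A $C_p$-TYPE CRITERION FOR QUANTILE REGRESSION IS ASYMPTOTICALLY OPTIMAL UNDER HUBER'S LEVERAGE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a fully data-driven $C_p$-type criterion for quantile regression is asymptotically optimal in excess check loss whenever the largest leverage of the candidate designs tends to zero and a summability condition of Li or Shibata type holds. No other condition is placed on the designs, so the number of regressors can be any $o(n)$. The models may be misspecified, and the errors may be heteroskedastic with infinite mean. The leverage condition is sharp: under any fixed positive bound on leverage, no selection rule is always optimal. The proof rests on a finite-sample deviation bound whose exponent is also sharp up to a constant.

**Key words:** Quantile regression, model selection, asymptotic optimality, leverage, heavy tails.

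**JEL Classification Number:** C52, C21.

## 1. INTRODUCTION

We study when a $C_p$-type criterion selects a quantile regression (QR) model whose loss is asymptotically the smallest among the candidates. For least squares, Shibata (1981) and Li (1987) established this property for the criterion of Mallows (1973). Takanashi (2018, Proposition 17) states an analogue for QR.

That statement has a narrow scope. Its criterion involves the unknown error density. The errors are homoskedastic with finite variance, and a Bahadur representation with a controlled remainder is assumed. Its condition (3.4), read uniformly in $n$, bounds the model dimension when the error density is bounded. Its condition (3.6) makes the sum of the reciprocal risks vanish, which fails for typical lists of series estimators.

We remove these restrictions. Our criterion needs one QR fit per model and contains no unknown quantity. The only design requirement is the condition of Huber (1973) that the largest diagonal element of the hat matrix tend to zero. It carries no logarithmic factor and no factor of the dimension, and we show that no selection rule can dispense with it. The errors need a moment of some positive order, however small. Our main loss is the weighted squared error of Angrist et al. (2006) with weights evaluated at the fit. Weights evaluated at the pseudo-true value, as in Takanashi (2018), are covered under additional conditions.

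Section 2 sets up the problem. Section 3 gives the criterion and the main results and compares them with earlier work. Section 4 shows that the results are sharp. Proofs are in the Appendix.

## 2. THE SELECTION PROBLEM, DEFINITIONS AND ASSUMPTIONS

### 2.1. Framework

Fix $\tau\in(0,1)$ and let $\rho(z)=z(\tau-\mathbf 1\{z\le0\})$. We observe
$$y_i=q_i+e_i,\qquad i=1,\dots,n,$$
where $q\in\mathbb R^n$ is the unknown vector of $\tau$-quantiles. The $e_i$ are independent with distribution functions $F_i$. Regressors are nonrandom; random regressors are handled by conditioning on them. All objects may depend on $n$.

### 2.2. Candidate Models

Each $h$ in a finite set $H_n$ indexes an $n\times p(h)$ matrix $X(h)$ of rank $p(h)\ge1$, with rows $x_i'(h)$. Let $V(h)$ be its column space and $P(h)$ the orthogonal projector onto $V(h)$. The largest leverage is
$$\kappa(h)=\max_iP_{ii}(h).$$
The QR fit $\hat q(h)$ is any minimizer of $\sum_i\rho(y_i-v_i)$ over $v\in V(h)$. The models need not be nested, and none need contain $q$.

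### 2.3. Loss Function

Put
$$\Lambda_i(s)=\mathbb E[\rho(e_i-s)-\rho(e_i)]=\int_0^s(F_i(t)-\tau)\,dt,\qquad \Lambda(d)=\sum_i\Lambda_i(d_i).$$
The loss of model $h$ is the excess check loss
$$L(h)=\Lambda(\hat q(h)-q).$$
Write $\Lambda_i(s)=w_i(s)s^2$. If $e_i$ has a density $f_{e_i}$, then $w_i(s)=\int_0^1(1-u)f_{e_i}(us)\,du$, the weight of Angrist et al. (2006). Thus $L(h)$ is their weighted squared error. We do not divide by $n$.

### 2.4. Assumptions

**ASSUMPTION 1.** *There are positive constants $\underline f,\bar f,\alpha,C_e$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, none depending on $i$ or $n$, and numbers $f_i\in[\underline f,\bar f]$, such that*
$$|F_i(s)-\tau-f_is|\le|s|\,\omega(|s|)\quad(|s|\le1),\qquad \Pr(|e_i|>s)\le C_es^{-\alpha}\quad(s>0).$$

**ASSUMPTION 2.** $\max_{h\in H_n}\kappa(h)\to0$.

Set $w_i(0)=f_i/2$ and $D=\operatorname{diag}(f_i)$. Fix a minimizer $\Delta(h)$ of $\Lambda$ over $V(h)-q$; this is the approximation error of model $h$. Define
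$$B(h)=\Lambda(\Delta(h)),\qquad S(h)=\frac{\tau(1-\tau)}2\operatorname{tr}\{(X'(h)DX(h))^{-1}X'(h)X(h)\},$$
and $R(h)=B(h)+S(h)$. Note that $S(h)$ is of exact order $p(h)$. The number $R(h)$ plays the role of the risk.

## 3. THE SELECTION CRITERION

### 3.1. Definition

With $b=\kappa(h)^{1/5}$, let
$$\hat f_i(h)=b+\frac{\mathbf 1\{|y_i-\hat q_i(h)|\le b\}}{2b},\qquad \hat J_h=\sum_i\hat f_i(h)\,x_i(h)x_i'(h).$$
This is the kernel estimator of Powell (1991) with a small ridge. The criterion is
$$C_\tau(h)=\sum_i\rho(y_i-\hat q_i(h))+\tau(1-\tau)\sum_ix_i'(h)\hat J_h^{-1}x_i(h),$$
and $\hat h$ is a minimizer of $C_\tau$ over $H_n$.

### 3.2. Accuracy of the Criterion

The first result concerns a single model, so we drop $h$.

**PROPOSITION 3.** *Let Assumption 1 hold and let $\varepsilon>0$. There are $\kappa_0,c,C>0$, depending only on $\varepsilon$, $\tau$ and the quantities in Assumption 1, with the following property. For every $n$, every $q$, every design with $\kappa\le\kappa_0$ and every $\gamma\ge\kappa$,*
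$$|L-R|\le\varepsilon R\qquad\text{and}\qquad\Big|C_\tau-\sum_i\rho(e_i)-R\Big|\le\varepsilon R \tag{3.1}$$
*hold outside an event of probability at most*
$$C(1+\gamma R)^{-c/\gamma}+\sum_{i:\,|\Delta_i|>\gamma R}\Pr(|e_i|>\gamma R). \tag{3.2}$$

### 3.3. Asymptotic Optimality

Let $\gamma(h)=\max\{\kappa(h),\ \|\Delta(h)\|_\infty/R(h)\}$.

**THEOREM 4.** *Let Assumptions 1 and 2 hold, together with one of the following:*

*(a) $\sum_{h\in H_n}R(h)^{-\alpha}\to0$;*

*(b) $\sum_{h\in H_n}(1+\gamma(h)R(h))^{-c/\gamma(h)}\to0$ for every $c>0$.*

*Then*
$$\frac{L(\hat h)}{\min_{h\in H_n}L(h)}\xrightarrow{p}1 .$$

**REMARK 5.** Condition (a) places no restriction on the approximation errors. With finite variances it reads $\sum_hR(h)^{-2}\to0$. This is weaker than $\sum_hR(h)^{-1}\to0$, the counterpart of condition (3.6) in Takanashi (2018).

Condition (b) does not involve $\alpha$, and it contains two classical conditions.

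- Suppose that $\max_h\|\Delta(h)\|_\infty/R(h)\to0$. Then (b) follows from Li's condition $\sum_hR(h)^{-m}\to0$ with *any* fixed $m>0$. Indeed, $\gamma^{-1}\log(1+\gamma R)$ decreases in $\gamma$, so $(1+\gamma R)^{-c/\gamma}\le(1+cR/m)^{-m}$ once $\gamma\le c/m$. For least squares, Li (1987) requires $4m$ error moments.
- Suppose that $\gamma(h)R(h)$ is uniformly bounded. Then (b) is Shibata's condition that $\sum_he^{-cR(h)}\to0$ for all $c>0$. It admits $\exp\{o(\min_hR(h))\}$ models, even with Cauchy errors.

**EXAMPLE 6** (Series estimation). Suppose that the models have distinct dimensions and that $R_{\min}=\min_hR(h)\to\infty$. For $m>1$,
$$\sum_hR(h)^{-m}\le\sum_{j\ge1}\max(R_{\min},cj)^{-m}\to0 .$$
So Theorem 4 applies under Assumptions 1 and 2 if $\alpha>1$ or if the approximation errors are uniformly bounded. For the cosine basis $x_{ij}=\cos\{\pi j(i-\frac12)/n\}$, $0\le j<p$, we have $\kappa\le2p/n$. The list may then contain every dimension up to any $p_n=o(n)$.

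Freezing the weights at the pseudo-true value gives the loss of Takanashi (2018), here conditional on the design:
$$L^*(h)=\sum_iw_i(\Delta_i(h))\,(\hat q_i(h)-q_i)^2 .$$

**COROLLARY 7.** *In addition to the conditions of Theorem 4, suppose there are constants $K,c_1>0$ such that, for all $n$, $h$ and $i$:*

*(i) $\|\Delta(h)\|_\infty\le K$;*

*(ii) $F_i(t)-F_i(s)\ge c_1(t-s)$ for $-K-2\le s<t\le K+2$;*

*(iii) $\sum_j\min(u_j^2,1)\ge c_1\min(\|u\|^2,R(h))$ for all $u\in V(h)$.*

*Then $L^*(\hat h)/\min_hL^*(h)\xrightarrow{p}1$.*

Condition (iii) holds if $\kappa(h)R(h)$ is bounded, because $\|u\|_\infty^2\le\kappa(h)\|u\|^2$ on $V(h)$. Given (i), it also holds if every $u\in V(h)$ has at least $cn$ coordinates with $|u_j|\ge c\|u\|/\sqrt n$.

### 3.4. Relation to Other Criteria

The form of $C_\tau$ is not new. Akaike-type criteria for robust losses appear in Burman and Nolan (1995). Giessing and He (2019) obtain a trace formula for the optimism of misspecified QR and prove uniform consistency of a plug-in estimate. Our criterion is a simplified member of this family. The contribution here is the relative error bound (3.1) for arbitrary designs, and the resulting sharp condition for optimality.

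Takanashi's criterion uses a weighted residual sum of squares instead. The proof given for it discards $\sum_iw_i(\Delta_i(h))(e_i-\mathbb Ee_i)^2$, although this term depends on $h$. We use no result from that paper.

Lu and Su (2015) prove optimality of jackknife averaging for the whole prediction error. That error includes the irreducible noise, so the ratio tends to one for any consistent procedure. Zhao et al. (2026), working with quantile treatment effects, remove the noise term. They take a fixed number of models and an approximation error per observation of larger order than $1/\log n$. Theorem 4 also covers the case where approximation and estimation errors are of the same order. These papers concern averaging and out-of-sample loss, whereas our loss is in-sample, as in Li and Takanashi. Chetverikov (2024) surveys cross-validation and related methods for series estimators. Cross-validated series QR is the subject of unpublished work by Chetverikov and Liao, which we have not been able to consult.

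The usual route to a result like (3.1) is a Bahadur representation, such as those of Belloni et al. (2019) and Chao et al. (2017). The general-basis version in the latter paper (Theorem 5.1) forces $p^2\log n=o(n)$. Larger dimensions are available for local bases in the same paper, and for correctly specified models with sub-Gaussian regressors in Pan and Zhou (2021). Our proof uses no structure of the design beyond its leverage. It gives no useful rate for the convergence in Theorem 4.

## 4. SHARPNESS OF THE CONDITIONS

We give two examples. The first shows that Assumption 2 cannot be replaced by any fixed bound on leverage, whatever criterion is used.

**PROPOSITION 8.** *Fix $\tau$ and an integer $k\ge2$. There is a sequence of pairs of nested models with $\kappa(h)\le1/k$ for which no selection rule is asymptotically optimal under all data-generating sequences that satisfy Assumption 1 and condition (a). This remains true if the errors are i.i.d. normal.*

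The second shows that the exponent in (3.2) has the right order.

**EXAMPLE 9.** Take $q=0$ and Cauchy errors with $\tau$-quantile zero. Let the regressors be the indicators of $p$ groups of size $k$, so that $\kappa=1/k$ and $R\asymp p$. Suppose that $\kappa R\ge1$. If all errors in the first group exceed $C_1\kappa R$, so does the fitted value there. For a large constant $C_1$ this gives $L\ge2R$. Hence
$$\Pr(L\ge2R)\ge\{c/(\kappa R)\}^{k}\ge(1+\kappa R)^{-C/\kappa},$$
which matches (3.2) with $\gamma=\kappa$, up to the constant in the exponent.

## APPENDIX

## A. PROOFS

### A.1. Notation and Lemmas

Fix a model and drop $h$. Constants $c,C$ depend only on $\tau$ and Assumption 1, unless a subscript or the text says otherwise. Let $[s]_a$ be the projection of $s$ onto $[-a,a]$, applied to vectors coordinatewise. Put
$$N(d)=\sum_i\min(d_i^2,|d_i|),\qquad \mathcal K=\{d\in V-q:\Lambda(d)\le2R\}.$$
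By Assumption 1 and monotonicity of $F_i$, we have $|F_i(s)-\tau|\asymp\min(|s|,1)$. Hence $\Lambda\asymp N$, and
$$1\le p\le CR,\qquad N(d)+N(d-\Delta)\le CR\quad(d\in\mathcal K). \tag{A.1}$$
For $0<a\le1$ we have $\|[d]_a\|^2\le N(d)$ and $\#\{i:|d_i|>a\}\le N(d)/a^2$. For $u\in V$, write $u=P[u]_1+P(u-[u]_1)$. Since $|P_{ij}|\le\kappa$ and $\sum_jP_{ij}^2=P_{ii}$,
$$\|u\|_\infty\le\sqrt{\kappa N(u)}+\kappa N(u). \tag{A.2}$$

Define
$$\psi_i=\tau-\mathbf 1\{e_i\le0\},\qquad A=X(X'DX)^{-1}X',\qquad \Pi=AD,$$
$$\tilde u=A\psi,\qquad \xi=D\tilde u=\Pi'\psi,\qquad Q=\tfrac12\psi'A\psi=\tfrac12\tilde u'D\tilde u .$$
Then $\mathbb EQ=S$, $\|A\|+\|\Pi\|\le C$, $(A^2)_{ii}\le CP_{ii}$, and $\Pi v=v$ for $v\in V$.

Let $\Theta=\gamma^{-1}\log(1+\gamma R)$, so that $\Theta\le R$. Call an event *likely* if its complement has probability at most $Ce^{-c\Theta}$. These two constants may depend on the parameters $\varepsilon,\delta$ below. By enlarging $C$, we may assume that $\Theta$, and hence $R$, exceeds any constant depending on $\varepsilon,\delta$. Finally, let
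$$\mathcal E=\{|e_i|\le\gamma R\text{ for all }i\text{ with }|\Delta_i|>\gamma R\}.$$
The intersection of $\mathcal E$ with a likely event fails with probability at most (3.2).

We use Hoeffding's inequality and three other standard facts.

**(T1)** Let $\Psi$ be a convex, $1$-Lipschitz function of independent variables, each confined to an interval of length one. Then $\Pr(|\Psi-\mathbb E\Psi|>t)\le Ce^{-ct^2}$, and so $\operatorname{Var}\Psi\le C$. This is Talagrand's inequality; see Ledoux (2001, Chapter 4).

**(T2)** Let $\eta_i$ be independent random signs and $\lambda>0$. For independent random functions $r_i$, independent of the signs,
$$\mathbb E\exp\Big(\lambda\sup_t\Big|\sum_i(r_i(t)-\mathbb Er_i(t))\Big|\Big)\le\mathbb E\exp\Big(2\lambda\sup_t\Big|\sum_i\eta_ir_i(t)\Big|\Big).$$
For $1$-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$ and bounded $T\subset\mathbb R^n$,
$$\mathbb E\exp\Big(\lambda\sup_{t\in T}\Big|\sum_i\eta_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\exp\Big(2\lambda\sup_{t\in T}\Big|\sum_i\eta_it_i\Big|\Big).$$
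See Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

**(T3)** For probability measures $\mu,\pi$ and bounded $\Phi$, $\int\Phi\,d\mu\le\mathrm{KL}(\mu\|\pi)+\log\int e^\Phi d\pi$ (Donsker–Varadhan).

The first lemma is a covering bound in which neither $n$ nor $\log n$ appears. Its random rounding is a version of Maurey's empirical method (Pisier, 1981). For $t>0$ and $\ell\ge1$, put
$$\mathcal C_{t,\ell}(u)=e^{-\ell}p+\ell\sum_i\log\Big(1+\frac{u_i^2}{\ell t^2}\Big).$$

**LEMMA 10.** *There is a discrete probability measure $\pi$ on $V$, depending on $t$ and $\ell$, such that every $u\in V$ admits a point $z$ with*
$$\log(1/\pi\{z\})+\|u-z\|^2/t^2\le C\,\mathcal C_{t,\ell}(u).$$

*Proof.* By scaling, take $t=1$. Let $\sigma_i=\sqrt{P_{ii}}$, and ignore coordinates with $\sigma_i=0$, where every element of $V$ vanishes. Let $a_i$ be the $i$th column of $P$ divided by $\sigma_i$. It is a unit vector, and $u=\sum_i\sigma_iu_ia_i$.

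Give an integer vector $k$ the weight $\prod_im_i(k_i)$, where $m_i(0)=1$ and $m_i(j)=e^{-\ell}\sigma_i^2j^{-2}$ for $j\ne0$. The total weight is at most $\exp(4e^{-\ell}p)$. Normalize, and let $\pi$ be the image under $k\mapsto z=\sum_ik_ia_i$.

Given $u$, let $I=\{i:u_i^2>\ell\}$. Set $k_i=0$ off $I$. For $i\in I$, independently round $\sigma_iu_i$ to a neighboring integer $k_i$, with $\mathbb Ek_i=\sigma_iu_i$. Then
$$\mathbb E\|u-z\|^2\le\sum_{i\notin I}u_i^2+|I|.$$
For $i\in I$ put $s=\sigma_i|u_i|$. We have $\Pr(k_i\ne0)=\min(1,s)$ and $|k_i|/\sigma_i\le|u_i|(1+1/s)$. Since $\min(1,s)\log(1+1/s)\le1$,
$$\mathbb E\log(1/m_i(k_i))\le\ell+\log u_i^2+2.$$
Each coordinate, in $I$ or not, therefore contributes at most $C\ell\log(1+u_i^2/\ell)$ to the expected value of the left side of the claim. Normalization contributes at most $4e^{-\ell}p$. Some realization of $k$ does no worse than the expectation. □

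The next lemma uses Gaussian smoothing in a PAC-Bayesian bound, a device found in Audibert and Catoni (2011). Let $g\sim N(0,I_n)$ be independent of the data, let $\zeta=tPg$, and write $\mathbb E_g$ for expectation over $g$ alone.

**LEMMA 11.** *Let $\Phi(z)$, $z\in V-q$, be a bounded, jointly measurable function of $z$ and the errors, with $\mathbb Ee^{\Phi(z)}\le1$ for each $z$. For $\theta>0$, with probability at least $1-e^{-\theta}$,*
$$\mathbb E_g\Phi(d+\zeta)\le C\,\mathcal C_{t,\ell}(d-\Delta)+\theta\qquad\text{for all }d\in V-q.$$

*Proof.* Let $\pi'$ be the law of $\Delta+z+\zeta$, where $z\sim\pi$ is independent of $\zeta$. By Fubini's theorem and Markov's inequality, $\int e^\Phi d\pi'\le e^\theta$ with the stated probability. For each fixed $z$, the measure $\pi'$ dominates $\pi\{z\}$ times the law of $\Delta+z+\zeta$. The divergence of the law of $d+\zeta$ from $\pi'$ is therefore at most
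$$\log(1/\pi\{z\})+\|d-\Delta-z\|^2/(2t^2).$$
Apply Lemma 10 and (T3). □

From now on $\varepsilon,\delta\in(0,1)$ and $[\,\cdot\,]=[\,\cdot\,]_\delta$. Let $I=\{i:\max(|\Delta_i|,|\tilde u_i|)>\delta/2\}$.

**LEMMA 12.** *If $\kappa$ is small enough in terms of $\varepsilon,\delta$, it is likely that each of*
$$|Q-S|,\qquad\sum_{i\in I}(|\tilde u_i|+\tilde u_i^2),\qquad|\xi'[\Delta]|,\qquad\Big|\sum_iw_i(\Delta_i)\Delta_i\tilde u_i\Big|$$
*is at most $\varepsilon R$. On this event $\|\tilde u\|^2+\|\xi\|^2\le CR$.*

*Proof.* The function $\sqrt Q$ is convex and $C$-Lipschitz in $\psi$, and $\mathbb EQ=S\le R$. So (T1) gives the first bound, and the norm bounds follow. The last two quantities have the form $|a'\psi|$ with $a$ nonrandom and $\|a\|^2\le CR$. Hoeffding's inequality handles them.

For the second quantity, let $I_0=\{i:|\Delta_i|>\delta/2\}$ and
$$\Psi=\|\tilde u\mathbf 1_{I_0}\|+\|\tilde u-[\tilde u]_{\delta/4}\|.$$
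This is convex and $C$-Lipschitz in $\psi$. We have $\mathbb E\tilde u_i^2\le CP_{ii}$ and $\mathbb E\tilde u_i^4\le CP_{ii}^2$, so
$$\mathbb E\Psi^2\le C\kappa|I_0|+C\delta^{-2}\kappa p\le C\delta^{-2}\kappa R.$$
By (T1), for any fixed $a>0$ and small $\kappa$, it is likely that $\Psi\le a\sqrt R$. Now $\|\tilde u\mathbf 1_I\|\le2\Psi$ and $|I|\le CR/\delta^2$. Use the Cauchy–Schwarz inequality and take $a$ small. □

### A.2. A Uniform Expansion

#### A.2.1. Statement and Strategy

Let
$$G(d)=\sum_i\{\rho(e_i-d_i)-\rho(e_i)\},\qquad W_i(s)=\int_0^s(\mathbf 1\{e_i\le t\}-F_i(t))\,dt.$$
Then $G(d)=\Lambda(d)+\sum_iW_i(d_i)$.

**LEMMA 13.** *Let $\delta$ be small enough in terms of $\varepsilon$, and $\kappa$ small enough in terms of $\varepsilon,\delta$. On the intersection of $\mathcal E$ with a likely event,*
$$\sup_{d\in\mathcal K}\big|G(d)-\Lambda(d)+\xi'[d]\big|\le3\varepsilon R.$$

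For a constant $M\ge4$, the quantity inside the absolute value equals $Z_1+Z_2+Z_3$, where
$$Z_1(d)=\sum_iW_i([d_i])+\psi'[d],$$
$$Z_2(d)=\sum_i\{W_i([d_i]_M)-W_i([d_i])\}-\psi'(I_n-\Pi)[d],$$
$$Z_3(d)=\sum_i\{W_i(d_i)-W_i([d_i]_M)\}.$$
We bound each term by $\varepsilon R$ on $\mathcal K$. The first bound determines $\delta$ and the third determines $M$. The second holds for any $\delta$ and $M$ once $\kappa$ is small. We repeatedly use $\log(1+s^2)\le\min(s^2,|s|)$.

#### A.2.2. Bound for $Z_1$

We have $Z_1(d)=\sum_i\{r_i(d_i)-\mathbb Er_i(d_i)\}$ with
$$r_i(s)=\int_0^{[s]}(\mathbf 1\{e_i\le t\}-\mathbf 1\{e_i\le0\})\,dt.$$
The function $r_i$ is $1$-Lipschitz and satisfies $|r_i(s)|\le|[s]|$. It vanishes identically unless $|e_i|\le\delta$.

Let $\tilde\eta_i=\eta_i\mathbf 1\{|e_i|\le\delta\}$. Then $\mathbb Ee^{s\tilde\eta_i}\le\min\{e^{|s|},\,1+C\delta(\cosh s-1)\}$. Using the first bound for large $|s|$ and the second for the rest, we get $\mathbb Ee^{s\tilde\eta_i}\le e^{\nu s^2/2}$ for all $s$, where $\nu=\nu(\delta)\to0$ as $\delta\to0$. It follows that
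$$\mathbb Ee^{\|P\tilde\eta\|^2/(4\nu)}=\mathbb Ee^{g'P\tilde\eta/\sqrt{2\nu}}\le\mathbb Ee^{\|Pg\|^2/4}=2^{p/2}. \tag{A.3}$$

By (A.1), $\mathcal C_{1,1}(d-\Delta)\le CR$ on $\mathcal K$. At most $e^{CR}$ points have $\pi$-mass at least $e^{-CR}$. So Lemma 10 covers $\mathcal K$ by at most $e^{CR}$ balls in $V-q$ of radius $\varrho=C\sqrt R$. After doubling the radius we may take their centers in $\mathcal K$.

Consider one ball, with center $z$. Symmetrize, separate the value at $z$ by the Cauchy–Schwarz inequality, and apply the contraction inequality in (T2) conditionally on the errors. This gives
$$\mathbb Ee^{\lambda\sup_{\rm ball}|Z_1|}\le\Big(\mathbb Ee^{4\lambda|\sum_i\eta_ir_i(z_i)|}\Big)^{1/2}\Big(\mathbb Ee^{8\lambda\varrho\|P\tilde\eta\|}\Big)^{1/2}.$$
The first expectation is at most $2\exp(8\nu\lambda^2\|[z]\|^2)$. By (A.3), the second is at most $2^{p/2}\exp(64\nu\lambda^2\varrho^2)$. A union bound yields
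$$\Pr\Big(\sup_{\mathcal K}|Z_1|>\varepsilon R\Big)\le\exp\{(C+C\nu\lambda^2-\lambda\varepsilon)R\},$$
with $C$ independent of $\delta$. Take $\lambda=(C+2)/\varepsilon$. For all small $\delta$ the bound is at most $e^{-R}$.

#### A.2.3. Bound for $Z_2$

Here constants may also depend on $\delta$ and $M$. For fixed $d$, $Z_2(d)$ is a sum of independent centered variables. The $i$th is bounded in absolute value by
$$\min(M,|d_i-[d_i]|)+|((I_n-\Pi)[d])_i|.$$
Let $\sigma^2(d)$ be the sum of the squares of these bounds. Then $\sigma^2(d)\le CR$ on $\mathcal K$. By Hoeffding's lemma, Lemma 11 applies to $\Phi=\pm\lambda Z_2-\lambda^2\sigma^2/2$. We take $t=\ell$, so that on $\mathcal K$
$$\mathcal C_{\ell,\ell}(d-\Delta)\le e^{-\ell}p+\ell^{-1/2}N(d-\Delta)\le C\ell^{-1/2}R.$$

It remains to remove the smoothing. For $d\in\mathcal K$ put
$$\chi=(d+\zeta-[d+\zeta])-(d-[d]).$$
Since $(I_n-\Pi)\zeta=0$, we have $(I_n-\Pi)([d+\zeta]-[d])=-(I_n-\Pi)\chi$. Also, $W_i([s]_M)-W_i([s])$ is a $1$-Lipschitz function of $s-[s]$. Therefore
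$$|Z_2(d+\zeta)-Z_2(d)|\le2\|\chi\|_1+\|\xi\|\,\|\chi\|,\qquad\sigma(d+\zeta)\le\sigma(d)+C\|\chi\|.$$
Now $|\chi_i|\le|\zeta_i|$, and $\chi_i=0$ unless $|d_i|>\delta/2$ or $|\zeta_i|>\delta/2$. As $\zeta_i\sim N(0,t^2P_{ii})$, for $j=1,2$ we get
$$\mathbb E_g\sum_i|\chi_i|^j\le(t\sqrt\kappa)^j\,\#\{i:|d_i|>\delta/2\}+3(2/\delta)^{4-j}t^4\kappa p\le C_\ell\sqrt\kappa\,R.$$
By Lemma 12 it is likely that $\|\xi\|\le C\sqrt R$. On that event and the two events of Lemma 11, for $\lambda\le1$,
$$\sup_{\mathcal K}|Z_2|\le C\lambda R+\frac{C\ell^{-1/2}R+\theta}{\lambda}+C_\ell\kappa^{1/4}R.$$
Choose $\lambda$ small, then $\ell$ large, then $\kappa$ small, and take $\theta=\varepsilon\lambda R/4$. It is then likely that $\sup_{\mathcal K}|Z_2|\le\varepsilon R$.

#### A.2.4. Bound for $Z_3$

Here constants do not depend on $M$. Let $s_k=2^kM$ for $k\ge0$, and
$$n_k(d)=\#\{i:|d_i|>s_k,\ |e_i|>s_k\}.$$
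For $|t|\ge M$, the integrand defining $W_i$ is at most $\mathbf 1\{|e_i|\ge|t|\}+C_eM^{-\alpha}$ in absolute value. Hence on $\mathcal K$
$$|Z_3(d)|\le CM^{-\alpha}R+\sum_{k\ge0}s_kn_k(d). \tag{A.4}$$

By (A.1), (A.2) and $\kappa\le\gamma$, there is a constant $C_*\ge e$ such that $s_*=C_*(1+\gamma R)$ satisfies $\|d-\Delta\|_\infty+\gamma R\le s_*$ on $\mathcal K$. Thus $|d_i|>s_*$ implies $|\Delta_i|>\gamma R$. On $\mathcal E$, the terms of (A.4) with $s_k\ge s_*$ therefore vanish. Let $k_*$ be the last index with $s_k<s_*$; if there is none, the sum in (A.4) is zero.

Fix $k\le k_*$ and write $s=s_k$. Since $\mathbb E\,s^{\alpha\mathbf 1\{|e_i|>s\}}\le1+C_e$, Lemma 11 applies to
$$\Phi(z)=\sum_i\mathbf 1\{|z_i|>s/2\}\big(\alpha\log s\cdot\mathbf 1\{|e_i|>s\}-C_e\big).$$
Take
$$\ell=2\log s,\qquad t^2=M^{2/3}s^2/\ell,\qquad\theta=\theta_k=\Theta/\log M+k_*-k.$$
The resulting events hold for all $k\le k_*$ with probability at least $1-2e^{-\Theta/\log M}$.

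Suppose that $\kappa\le1/(64M^{2/3})$, so that $a_i=1/(32M^{2/3}P_{ii})\ge2$. The Gaussian tail bound gives
$$\beta:=\sum_i\Pr(|\zeta_i|>s/4)\le2\sum_ie^{-\ell a_i}\le2e^{-\ell}\sum_ie^{-a_i/2}\le128M^{2/3}p/s^2 .$$
Moreover,
$$\mathbb E_g\Phi(d+\zeta)\ge\alpha\log s\,(n_k(d)-\beta)-C_e(\#\{i:|d_i|>s/4\}+\beta).$$
With $u=d-\Delta$, Lemma 11 now gives
$$n_k(d)\le C\Big[\frac{M^{2/3}p}{s_k^2}+\sum_i\log\Big(1+\frac{u_i^2}{M^{2/3}s_k^2}\Big)+\frac{\#\{i:|d_i|>s_k/4\}}{\log s_k}+\frac{\theta_k}{\log s_k}\Big].$$
Multiply by $s_k$ and sum over $k\le k_*$. We treat the four terms in turn.

1. The first contributes at most $CM^{-1/3}p$.
2. For $a\ge0$, $\sum_ks_k\log(1+a^2/s_k^2)\le C\min(a,a^2)$. So the second contributes at most $CM^{-1/3}N(u)$.
3. Since $\sum_ks_k\mathbf 1\{s_k<4|d_i|\}\le8|d_i|\mathbf 1\{|d_i|>1\}$, the third contributes at most $CN(d)/\log M$.
4. The ratio of successive values of $s_k/\log s_k$ is at least $4/3$. So the fourth contributes at most $C(\Theta/\log M+1)\,s_*/\log s_*$. Here
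$$\frac{s_*}{\log s_*}\le\frac{C_*(1+\gamma R)}{1+\log(1+\gamma R)}\le\frac{C_*\gamma R}{\log(1+\gamma R)}=\frac{C_*R}{\Theta}.$$

Altogether,
$$\sup_{\mathcal K}|Z_3|\le C(M^{-\alpha}+M^{-1/3}+1/\log M+1/\Theta)R.$$
This is at most $\varepsilon R$ when $M$ and $\Theta$ are large in terms of $\varepsilon$. Lemma 13 is proved. □

### A.3. Proof of Proposition 3

Take $\varepsilon$ small, and take $\delta$ as in Lemma 13 with $\omega(\delta)\le\varepsilon$. Work on the events of Lemmas 12 and 13. The constants in $O(\cdot)$ do not depend on $\varepsilon$ or $\delta$.

#### A.3.1. Loss and Fitted Check Loss

Since $\Delta$ minimizes the convex function $\Lambda$ on $V-q$, there is a vector $\mu\perp V$ with $F_i(\Delta_i-)\le\tau+\mu_i\le F_i(\Delta_i)$. Put
$$\Gamma_i(s)=\int_{\Delta_i}^s(F_i(t)-\tau-\mu_i)\,dt\ge0.$$
Then $\Lambda(d)=B+\sum_i\Gamma_i(d_i)$ on $V-q$.

Suppose that $a=[\Delta_i]<a'=[s]$. Then $\Delta_i\le a<a'\le s$, and so $\Gamma_i(s)\ge\int_a^{a'}(F_i(t)-F_i(a))\,dt$. The case $a'<a$ is symmetric, with $F_i(a-)$ in place of $F_i(a)$. In all cases Assumption 1 gives
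$$\Gamma_i(s)\ge\tfrac12f_i(a'-a)^2-C\varepsilon(a^2+a'^2).$$
Write $v(d)=[d]-[\Delta]$. Summing the last bound, and using Lemmas 12 and 13, we obtain on $\mathcal K$
$$\Lambda(d)\ge B+\tfrac12v(d)'Dv(d)-C\varepsilon R,\qquad G(d)=\Lambda(d)-\xi'v(d)+O(\varepsilon R). \tag{A.5}$$
Completing the square gives
$$G(d)\ge B-Q+\tfrac12\underline f\,\|v(d)-\tilde u\|^2-C\varepsilon R. \tag{A.6}$$

Now let $\tilde d=\Delta+\tilde u$. For $i\notin I$,
$$v_i(\tilde d)=\tilde u_i,\qquad\Gamma_i(\tilde d_i)=\tfrac12f_i\tilde u_i^2+O(\varepsilon(\Delta_i^2+\tilde u_i^2)).$$
For $i\in I$, both $|v_i(\tilde d)|$ and $\Gamma_i(\tilde d_i)$ are at most $|\tilde u_i|$. Lemma 12 then gives
$$\Lambda(\tilde d)=B+Q+O(\varepsilon R)<2R,\qquad\xi'v(\tilde d)=2Q+O(\varepsilon R).$$
By (A.5), $G(\tilde d)=B-Q+O(\varepsilon R)$.

Let $\mathcal G=\{d\in V-q:G(d)\le G(\tilde d)\}$. If $d\in\mathcal G\cap\mathcal K$, then (A.6) gives $\|v(d)-\tilde u\|^2\le C\varepsilon R$. Hence $\xi'v(d)=2Q+O(\sqrt\varepsilon R)$, and
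$$G(d)=B-S+O(\varepsilon R),\qquad\Lambda(d)=R+O(\sqrt\varepsilon R). \tag{A.7}$$
In particular $\mathcal G$ does not meet $\{\Lambda=2R\}$. Since $\mathcal G$ is convex and contains $\tilde d$, it lies inside $\mathcal K$. (This use of convexity follows Pollard, 1991.) So (A.7) holds throughout $\mathcal G$, and in particular at $\hat d=\hat q-q$.

#### A.3.2. The Penalty

Let the columns of $U$ be an orthonormal basis of $V$. For a vector $a$ put $J(a)=U'\operatorname{diag}(a)U$, and for positive $a$ put $T(a)=\operatorname{tr}J(a)^{-1}$. The penalty in $C_\tau$ is $\tau(1-\tau)T(\hat f)$, while $\tau(1-\tau)T(f)=2S$. The function $T$ is decreasing in each coordinate and homogeneous of degree $-1$.

Define
$$a_i^\pm=b+(2b)^{-1}\mathbf 1\{|e_i|\le(1\pm\varepsilon)b\}.$$
For small $\kappa$, Assumption 1 gives $|\mathbb Ea_i^\pm/f_i-1|\le2\varepsilon$. Hence $T(\mathbb Ea^\pm)=T(f)+O(\varepsilon R)$.

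Let $I'=\{i:|\hat d_i|>\varepsilon b\}$. Since $\hat d\in\mathcal K$, we have $|I'|\le CR/(\varepsilon b)^2$. Let $\tilde a^\pm$ agree with $a^\pm$ off $I'$ and with $\hat f$ on $I'$. Then $\tilde a^-\le\hat f\le\tilde a^+$. In trace norm,
$$\|J(\tilde a^\pm-a^\pm)\|_{\rm tr}\le\kappa|I'|/(2b)\le C\kappa R/(\varepsilon^2b^3).$$

In Frobenius norm, $\|J(a)\|_F^2=\sum_{i,j}a_ia_jP_{ij}^2\le\kappa\|a\|^2$, because the nonnegative symmetric matrix $(P_{ij}^2)$ has row sums at most $\kappa$. Also $\mathbb E\|J(a^\pm-\mathbb Ea^\pm)\|_F^2\le\kappa p/b^2$. By (T1), it is therefore likely that
$$\|J(a^\pm-\mathbb Ea^\pm)\|_{\rm tr}\le\sqrt p\,\|J(a^\pm-\mathbb Ea^\pm)\|_F\le C\sqrt\kappa\,R/b.$$
The eigenvalues of $J(\tilde a^\pm)$ are at least $b$, and those of $J(\mathbb Ea^\pm)$ are at least $c$. The identity $J_1^{-1}-J_2^{-1}=J_1^{-1}(J_2-J_1)J_2^{-1}$ gives
$$|T(\tilde a^\pm)-T(\mathbb Ea^\pm)|\le C\Big(\frac{\kappa}{\varepsilon^2b^4}+\frac{\sqrt\kappa}{b^2}\Big)R=C(\varepsilon^{-2}\kappa^{1/5}+\kappa^{1/10})R.$$
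For small $\kappa$, monotonicity of $T$ shows that the penalty equals $2S+O(\varepsilon R)$.

Combining this with (A.7),
$$L=R+O(\sqrt\varepsilon R),\qquad C_\tau-\sum_i\rho(e_i)=(B-S)+2S+O(\varepsilon R).$$
Renaming $\varepsilon$ proves the proposition. □

### A.4. Proof of Asymptotic Optimality

#### A.4.1. Proof of Theorem 4

Fix $\varepsilon\in(0,1)$. By Assumption 2, Proposition 3 applies to every model for large $n$.

Under (b), take $\gamma=\gamma(h)$. The second term of (3.2) is zero, and the sum over $h$ of the first tends to zero.

Under (a), take the constant $\gamma=c/\alpha$, with $c$ as in Proposition 3. The first term of (3.2) is at most $C(\gamma R)^{-\alpha}$. For large $n$ we have $\gamma R(h)\ge1$ for all $h$. Then (A.1) shows that at most $C/\gamma$ indices satisfy $|\Delta_i|>\gamma R$. So the second term is also $O(R^{-\alpha})$, and the sum over $h$ again tends to zero.

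In either case, (3.1) holds for all $h$ with probability tending to one. The term $\sum_i\rho(e_i)$ does not depend on $h$. On that event, therefore,
$$L(\hat h)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\min_hL(h).\qquad\square$$

#### A.4.2. Proof of Corollary 7

Work on the event of Section A.3, with constants now depending also on $K$ and $c_1$. The points $\tilde d$, $\hat d$ and their midpoint lie in $\mathcal G$. By (A.7),
$$\sum_i\Big\{\Lambda_i(\tilde d_i)+\Lambda_i(\hat d_i)-2\Lambda_i\Big(\frac{\tilde d_i+\hat d_i}2\Big)\Big\}\le C\sqrt\varepsilon R.$$
The $i$th term is the integral of $\min(|t-\tilde d_i|,|t-\hat d_i|)$ with respect to $F_i$, over the interval between $\tilde d_i$ and $\hat d_i$. If $|\tilde u_i|\le1$, conditions (i) and (ii) bound it below by $c_1\min\{(\hat d_i-\tilde d_i)^2,1\}/8$. By Lemma 12 there are at most $\varepsilon R$ other indices. Condition (iii), applied to $\hat d-\tilde d\in V$, now gives $\|\hat d-\tilde d\|^2\le C\sqrt\varepsilon R$.

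The weights are bounded, and $|w_i(\Delta_i)-f_i/2|\le\varepsilon$ off $I$. Lemma 12 therefore gives
$$\sum_iw_i(\Delta_i)\tilde d_i^2=B+Q+O(\varepsilon R)=R+O(\varepsilon R).$$
Hence $L^*=R+O(\varepsilon^{1/4}R)$. The argument of Section A.4.1 completes the proof. □

### A.5. Proof of Proposition 8

Let $n$ run through the multiples of $2k$, and split the observations into consecutive groups of size $k$. Model 1 contains only an intercept. Model 2 contains all group indicators. Use the lower sample $\tau$-quantile as the fit in both. The leverages are $1/n$ and $1/k$.

Let $g_i',g_i''$ be independent standard normal variables, and let $z_\tau$ be their $\tau$-quantile. For $r\in\{0,\frac12\}$ set
$$q_i=\pm\mu+\sqrt r\,g_i'+\sqrt{1-r}\,z_\tau,\qquad e_i=\sqrt{1-r}\,(g_i''-z_\tau),$$
where $\mu>0$ and the sign alternates between groups. For each fixed sequence $(g_i')$ this is a model with i.i.d. normal errors satisfying Assumption 1. After averaging over $(g_i')$, the law of $y$ does not depend on $r$.

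Let $g_1,\dots,g_k$ be i.i.d. standard normal, with lower sample $\tau$-quantile $O$. Let $g_0=rg_1+\sqrt{1-r^2}\,\bar g$, where $\bar g$ is an independent standard normal. Define
$$a(\mu)=\min_m\tfrac12\mathbb E\{\rho(g_1+\mu-m)+\rho(g_1-\mu-m)\},\qquad\Psi(r)=\mathbb E\rho(g_0-O).$$
By the strong law of large numbers, almost surely,
$$\frac{L(1)}n\to a(\mu)-\sqrt{1-r}\,a(0),\qquad\frac{L(2)}n\to\Psi(r)-\sqrt{1-r}\,a(0), \tag{A.8}$$
and $B(1)/n$ has the same limit as $L(1)/n$.

We have $\Psi(0)>a(0)$, because for $r=0$ the variable $O$ is nondegenerate and independent of $g_0$. We also have $\Psi(\frac12)<\Psi(0)$. To see this, write
$$\rho(g_0-O)=\tau(g_0-O)+\int\mathbf 1\{g_0\le s<O\}\,ds.$$
For $r=\frac12$, the variables $g_0$ and $O$ are independent given $g_1$. The probability $\Pr(g_0\le s\mid g_1)$ is strictly decreasing in $g_1$, while $\Pr(O>s\mid g_1)$ is nondecreasing and not constant. Their covariance is therefore negative for every $s$, whereas it is zero for $r=0$.

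The function $a$ is continuous and unbounded, so we can choose $\mu$ with
$$\max\{a(0),\Psi(\tfrac12)\}<a(\mu)<\Psi(0).$$
Then $B(1)$ and $S(2)$ are of order $n$ for almost every $(g_i')$, so condition (a) holds.

By (A.8), an optimal rule must choose model 1 with probability tending to one when $r=0$. When $r=\frac12$, it must choose model 2 with conditional probability tending to one for almost every $(g_i')$. By dominated convergence it must then do so unconditionally. This is impossible, because $y$ has the same law in the two cases. □
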